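\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Erep}{E_g^{\mathrm{rep}}}

\title{Lipschitz Concentration Explains Generalization in\\ Quantum Kernel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum kernel methods can fail to learn when the number of qubits is large, and rescaling the inputs by a bandwidth is a standard remedy. Canatar, Peters, Pehlevan, Wild and Shaydulin explained this effect through an explicit formula for the learning curve of a product kernel, which they obtained from the nonrigorous replica method. We give a short proof of their formula. It covers the expected error at every growing polynomial sample size, with or without label noise, and with or without a ridge penalty. The proof rests on the fact that the bandwidth makes the embedding Lipschitz with a small constant. Concentration of measure and one leave-one-out identity then give the learning curve, with no hypercontractivity, no splitting of the kernel by frequency, and no separate treatment of bias and variance. We assume only that the target is not exponentially spiky, and we show that the formula is false without such a condition.
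\end{abstract}

\section{Introduction}

A quantum kernel method encodes each data point in a quantum state and passes the overlaps between states to a classical learning algorithm \citep{havlicek,schuld}. The state space of $n$ qubits has exponential dimension. If the data spread over too much of it, distinct points have almost no overlap and learning requires exponentially many samples \citep{huang,kubler}. \citet{shaydulin} found numerically that multiplying the inputs by a small bandwidth parameter $c$ restores good performance.

\citet{source} gave an analytical account of this effect for an embedding by single-qubit rotations. Their main result has two parts. At constant bandwidth, no target can be learned from polynomially many samples. At bandwidth $c=a/\sqrt n$, the generalization error follows an explicit curve, on which the $l$th level of the spectrum is learned from order $n^l$ samples. The second part is the substantial one. It was obtained by inserting the spectrum of the kernel into the replica formula of \citet{bordelon} and \citet{canatar21}, and so it was not proved. Rigorous derivations of that formula in polynomial regimes are long. They split the kernel into low and high frequencies, control the eigenfunctions of each part, and compute limits of several random matrix functionals \citep{misiakiewicz,xiao,saeed}.

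Our contribution is a direct proof of both parts. The embedding is $c$-Lipschitz, so every bounded quadratic form in the embedded state is nearly constant. This one estimate handles all frequencies at once. We use it to show that two leave-one-out quantities are close to constants, and a single identity then gives a linear equation for the generalization error. The argument occupies Appendix~\ref{app:error} and uses no property of individual eigenfunctions. Apart from linear algebra, it quotes only the Gaussian concentration and Poincar\'e inequalities.

A rigorous statement requires two qualifications, and both are necessary. First, the target varies with $n$, and it must not place its weight on an exponentially small set. Second, \citet{source} simplify their formula by treating the eigenvalues within a level as equal. We prove the unsimplified formula and identify the exact correction to the simplified one.

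\section{Background}

\paragraph{Learning with kernels}
Let $x_1,\dots,x_P$ be independent and uniform on $[-\pi,\pi]^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$ under this distribution, $\|\cdot\|_q$ for the $L_q$ norm, and $|\cdot|$ for the Euclidean norm. The labels are $y_i=\bar f(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. For a kernel $k$ with Gram matrix $K_{ij}=k(x_i,x_j)$ and a ridge parameter $\lambda\ge0$, kernel ridge regression and its generalization error are
\[
 f^*=\sum_{i=1}^P (Gy)_i\,k(x_i,\cdot),\qquad G=(K+\lambda I)^{-1},\qquad E_g=\E\|\bar f-f^*\|^2 .
\]
The expectation is over the training set. A pseudoinverse is used if $K+\lambda I$ is singular.

The integral operator $(Tu)(x)=\E_{x'}[k(x,x')u(x')]$ has nonzero eigenvalues $\eta_1\ge\eta_2\ge\cdots$. Let $\bar a_m$ be the coefficients of $\bar f$ in an orthonormal eigenbasis of $L_2$, including the modes with $\eta_m=0$. The replica prediction for $E_g$ is
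\begin{equation}\label{eq:replica}
 \Erep=\frac{\kappa^2}{1-\gamma}\sum_m\frac{\bar a_m^2}{(\kappa+P\eta_m)^2}+\frac{\gamma\sigma^2}{1-\gamma},\qquad
 \kappa=\lambda+\sum_m\frac{\kappa\eta_m}{\kappa+P\eta_m},\qquad
 \gamma=\sum_m\frac{P\eta_m^2}{(\kappa+P\eta_m)^2}.
\end{equation}
Dividing the middle equation by $\kappa$ shows that it has exactly one positive solution whenever $\lambda>0$ or the rank of $T$ exceeds $P$.

\paragraph{Embedding data in quantum states}
The model rotates qubit $j$ about the $x$-axis by the angle $cx^{(j)}$, where $0<c\le1$. The squared overlap of two such states is
\begin{equation}\label{eq:kernel}
 k(x,x')=\prod_{j=1}^n\cos^2\frac{c\,(x^{(j)}-x'^{(j)})}{2}.
\end{equation}
Let $\cH$ be its real reproducing kernel Hilbert space, which has dimension $3^n$, and let $\psi(x)=k(x,\cdot)$. Then $u(x)=\langle u,\psi(x)\rangle_\cH$ for $u\in\cH$, and $\|\psi(x)\|_\cH=1$. The operator $T$ maps $L_2$ into $\cH$. It is self-adjoint and nonnegative on both spaces, and
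\[
 \langle u,Tu'\rangle_\cH=\langle u,u'\rangle\quad(u,u'\in\cH),\qquad T|_\cH=\E[\psi(x)\otimes\psi(x)],\qquad \Tr T=1 .
\]
Here $u\otimes u'$ is the map $w\mapsto\langle u',w\rangle_\cH\,u$, and traces are taken on $\cH$.

\section{Motivating example: no learning without rescaling}

The negative half of the result follows from the smallness of the top eigenvalue, as in \citet{kubler}.

\begin{proposition}\label{prop:lower}
For all $n,P\ge1$, $0<c\le1$, $\lambda,\sigma\ge0$ and $\bar f\in L_2$,
\[
 \sqrt{E_g}\ \ge\ \bigl(1-4Pe^{-nc^2/8}\bigr)\|\bar f\| .
\]
\end{proposition}

At constant $c$, reducing the error by a fixed fraction therefore takes exponentially many samples, whatever the target. If $c$ decays as $n^{-\nu}$ with $\nu<1/2$, polynomially many samples still do not suffice. The proof is in Appendix~\ref{app:lower}.

\section{Effect of bandwidth on the learning curve}

From now on $c=a/\sqrt n$ with $a>0$ fixed, and $n\to\infty$.

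\subsection{Explicit formulas for the generalization error}

\begin{theorem}\label{thm:main}
Fix $\lambda\ge0$, $\sigma\ge0$, $q>2$ and a positive integer $D$. Let $P\to\infty$ with $P\le n^D$, and let $\bar f=\bar f_n$ be any targets with
\begin{equation}\label{eq:target}
 \|\bar f\|_q\le e^{o(n)}\|\bar f\| .
\end{equation}
Then $\gamma$ stays bounded away from $1$, and
\[
 E_g+\sigma^2=(1+o(1))\,(\Erep+\sigma^2).
\]
\end{theorem}

The target need not be smooth or lie in $\cH$. For noiseless labels the theorem gives $E_g/\Erep\to1$, even when the error itself tends to zero. Appendix~\ref{app:targets} shows that the theorem becomes false if $e^{o(n)}$ is replaced by $e^{O(n)}$ in Eq.~\ref{eq:target}.

To make the curve explicit, set $b=a^2\pi^2/6$. A single qubit has three nonzero eigenvalues (Appendix~\ref{app:spectrum}),
\begin{equation}\label{eq:beta}
 \beta_0=1-\frac bn+O(n^{-2}),\qquad \beta_1\sim\frac bn,\qquad \beta_2\sim\frac{b^2}{5n^2}.
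\end{equation}
The nonzero eigenvalues for $n$ qubits are products of these. We say that a mode has \emph{level} $d$ and \emph{type} $(d,j)$ if its eigenvalue has $d-2j$ factors $\beta_1$ and $j$ factors $\beta_2$. For fixed $d$ and $j$, its eigenvalue and multiplicity are
\begin{equation}\label{eq:levels}
 \eta_{d,j}\sim5^{-j}e^{-b}\Bigl(\frac bn\Bigr)^{d},\qquad \binom nj\binom{n-j}{d-2j}\sim\frac{n^{d-j}}{j!\,(d-2j)!}.
\end{equation}
Level $d$ thus contains $N(n,d)\sim n^d/d!$ modes. Its eigenvalues have total mass tending to the Poisson weight $\bar\eta_d=e^{-b}b^d/d!$, and the types with $j\ge1$ carry only $O(1/n)$ of it. Let $\bar a_{d,j}^2$ be the squared norm of the projection of $\bar f$ onto type $(d,j)$. Let $\bar a_{>l}^2$ be the squared norm of the part of $\bar f$ orthogonal to levels $0,\dots,l$.

\begin{corollary}\label{cor:stage}
Fix $\lambda,\sigma\ge0$ and an integer $l\ge1$, assume Eq.~\ref{eq:target} for some $q>2$, and let $P/N(n,l)\to\alpha\in(0,\infty)$. Then $\kappa\to\kappa_*$ and $\gamma\to\gamma_*$, where $\kappa_*$ is the positive solution of the first equation in
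\begin{equation}\label{eq:limit}
 \kappa_*=\lambda+\sum_{d>l}\bar\eta_d+\frac{\kappa_*\bar\eta_l}{\kappa_*+\alpha\bar\eta_l},\qquad
 \gamma_*=\frac{\alpha\bar\eta_l^2}{(\kappa_*+\alpha\bar\eta_l)^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:stage}
 E_g=\frac{\kappa_*^2}{1-\gamma_*}\sum_{0\le j\le l/2}\frac{\bar a_{l,j}^2}{(\kappa_*+5^{-j}\alpha\bar\eta_l)^2}
 +\frac{\gamma_*}{1-\gamma_*}\bigl(\bar a_{>l}^2+\sigma^2\bigr)+\bar a_{>l}^2+o\bigl(\|\bar f\|^2+\sigma^2\bigr).
\end{equation}
\end{corollary}

Since $\kappa_*\le1+\lambda$ and $\gamma_*\le1/\alpha$, the first two terms vanish as $\alpha\to\infty$, leaving $\bar a_{>l}^2$. In particular, a target lying in levels $0,\dots,l$ is learned to any fixed accuracy from $O(n^l)$ samples. Such a target satisfies Eq.~\ref{eq:target} automatically, because $\sup|\bar f|\le\|\bar f\|_\cH=O(n^{l/2})\|\bar f\|$.

The learning-stage formula of \citet{source} is Eq.~\ref{eq:stage} with $5^{-j}$ replaced by $1$. It is therefore asymptotically exact for $l=1$, and whenever the target has vanishing weight on the types $(l,j)$ with $j\ge1$. For a target of type $(2,1)$, the factor $1/5$ changes the limit at $l=2$ and must be kept.

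\subsection{Why the formula holds}

Using $1-\prod_j(1-p_j)\le\sum_jp_j$ for $p_j\in[0,1]$, and $|\sin t|\le|t|$, we find
\begin{equation}\label{eq:lip}
 \|\psi(x)-\psi(x')\|_\cH^2=2-2k(x,x')\le c^2|x-x'|^2 .
\end{equation}
For any contraction $M$ on $\cH$, the function $\langle\psi(x),M\psi(x)\rangle_\cH$ is thus $2c$-Lipschitz, and it concentrates at scale $c$. The dimension of $\cH$ plays no role.

The effect of one training point on the predictor is governed by quadratic forms of this kind. Lemma~\ref{lem:constants} identifies the two that matter as $\kappa$ and $\kappa\gamma$. We then take the inner product of $f^*$ with a function chosen so that the terms involving the mean predictor cancel, and obtain $E_g$ directly.

\section{Related Work}

\citet{huang} and \citet{kubler} identified the obstruction created by a flat spectrum, and Proposition~\ref{prop:lower} is a version of their argument. The model, its spectrum and the predicted learning stages are due to \citet{source}. We rederive the spectrum to keep the paper self-contained. Eq.~\ref{eq:replica} is taken from \citet{bordelon} and \citet{canatar21}, and \citet{simon} give a heuristic derivation by a cavity argument.

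\citet{mei} established the plateaus between learning stages under hypercontractivity assumptions. The transitions were computed for inner-product kernels on the sphere or hypercube by \citet{misiakiewicz}, \citet{hulu} and \citet{xiao}, for random or single-index targets. \citet{zhou} determine the error of a family of product kernels up to constant factors.

The closest general theorem is that of \citet{saeed}, which builds on \citet{cheng}. It gives the analogue of Eq.~\ref{eq:replica} with high probability and explicit rates. To apply it, one must verify tail bounds for linear and quadratic forms in the top eigenfunctions, and an operator norm estimate for the rest of the Gram matrix. Its proof derives deterministic equivalents for several higher-order resolvent functionals. Here Eq.~\ref{eq:lip} replaces those verifications, and Eq.~\ref{eq:identity} replaces the higher-order functionals. The price is that we treat only the expected error, which is the quantity studied by \citet{source}.

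Combining leave-one-out formulas with concentration of quadratic forms is classical \citep{bai}. Deducing that concentration from a Lipschitz property is also known \citep{elkaroui,louart}. \citet{kamisoyama} apply the Lipschitz viewpoint to quantum feature maps, and derive the test risk of quantum kernel ridge regression from an existing deterministic equivalent for the resolvent. \citet{mourtada} use exchangeability to give elementary upper bounds on the expected error of ridge regression. We combine these ideas, and add the observation that the bandwidth supplies enough concentration for the exact curve at every polynomial sample size. We know of no earlier rigorous proof of Theorem~\ref{thm:main} for this model.

\section{Discussion}

The scaling $c\asymp n^{-1/2}$ does two jobs. It keeps the top eigenvalue from vanishing, and it gives the concentration that makes the replica formula correct.

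For fixed $\lambda>0$, the proof uses nothing about the kernel beyond its finite rank, its unit diagonal and Eq.~\ref{eq:lip}. Indeed, the lower bounds needed in Appendix~\ref{app:error} are then supplied by $\lambda$, and $\|G\|_{\rm op}\le1/\lambda$. With a positive ridge, Theorem~\ref{thm:main} therefore holds for every embedding of the cube whose Lipschitz constant is $O(n^{-1/2})$, entangled or not. This includes the smaller bandwidth $c=2/n$ favored by the experiments of \citet{source}.

We have assumed uniform inputs and exact kernel values. The results do not address real datasets or measurement noise. They also do not imply a quantum advantage, since Eq.~\ref{eq:kernel} is easy to evaluate classically.

\appendix

\section{Spectrum of the Rescaled Kernel}\label{app:spectrum}

The one-qubit kernel is the inner product of the feature vectors $2^{-1/2}(1,\cos cx,\sin cx)$. Its nonzero eigenvalues are those of their second-moment matrix, which has trace one. By parity the sine decouples from the other two features, so
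\[
 \beta_1=\tfrac12\E\sin^2cx,\qquad \beta_0+\beta_2=1-\beta_1,\qquad \beta_0\beta_2=\tfrac14\Var(\cos cx).
\]
Here $\beta_0$ is the larger eigenvalue of the $2\times2$ block. It is at least the diagonal entry $1/2$, so it is the largest of the three. Taylor expansion gives $\beta_1=\pi^2c^2/6+O(c^4)$ and $\Var(\cos cx)\sim\pi^4c^4/45$. This proves Eq.~\ref{eq:beta}. The $n$-qubit operator is the $n$th tensor power of the one-qubit operator, which gives Eq.~\ref{eq:levels}.

If $P\le n^D$, deleting any $P$ eigenvalues removes only $O(1/n)$ of the mass of level $D+1$. Hence
\begin{equation}\label{eq:tail}
 \tau:=\sum_{m>P}\eta_m\ \ge\ \bar\eta_{D+1}-o(1).
\end{equation}

\subsection{The lower bound on the error}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Concavity of the sine on $[0,\pi]$ gives $|\sin cx|\ge c|\sin x|$. Thus $\beta_1\ge c^2/4$ and $\eta_1=\beta_0^n\le e^{-nc^2/4}$. Independent centered noise only adds to $E_g$, so take $\sigma=0$.

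We have $\E\|K-I\|_F^2\le P^2\sum_m\eta_m^2\le P^2\eta_1$. The event $F=\{\|K-I\|_F\le1/2\}$ therefore fails with probability at most $4P^2\eta_1$. On $F$,
\[
 \|f^*\|^2\le\eta_1\|f^*\|_\cH^2\le\eta_1\,y^\top Gy\le2\eta_1|y|^2 .
\]
Since $\E|y|^2=P\|\bar f\|^2$, the triangle inequality restricted to $F$ gives
\[
 \sqrt{E_g}\ge\bigl(\sqrt{\Pr(F)}-\sqrt{2P\eta_1}\bigr)\|\bar f\|\ge(1-4P\sqrt{\eta_1})\|\bar f\|.\qedhere
\]
\end{proof}

\subsection{A crude bound on the inverse Gram matrix}

The next lemma is needed only for $\lambda=0$, where it controls the contribution of rare training sets to the expectation.

\begin{lemma}\label{lem:inverse}
Let $c=a/\sqrt n$ and $2\le P\le n^D$. For each fixed positive integer $p$ and all large $n$, the matrix $K$ is almost surely invertible and $\E\|K^{-1}\|_{\rm op}^p\le e^{O(\log^2n)}$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log_2P\rceil$, and let $K'$ be the Gram matrix of the first $m$ qubits. For $J\subseteq\{1,\dots,m\}$, put $\chi_J(x)=\prod_{j\in J}e^{\ii cx^{(j)}}$. There are $2^m\ge P$ of these functions. For each $i$ we can therefore choose a combination $Q_i$ of them that vanishes at the other $P-1$ training points and whose largest coefficient has modulus one. We choose it without reference to $x_i$.

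Since $\cos^2(t/2)=\frac12+\frac14e^{\ii t}+\frac14e^{-\ii t}$, every $w\in\mathbb R^P$ satisfies
\[
 w^\top K'w\ge4^{-m}\sum_J\Bigl|\sum_{i'}w_{i'}\chi_J(x_{i'})\Bigr|^2\ge8^{-m}w_i^2\,|Q_i(x_i)|^2 ,
\]
where the second step is Cauchy--Schwarz. A unit vector has a coordinate with $w_i^2\ge2^{-m}$, so
\[
 \lambda_{\min}(K')^{-1/4}\le2^m\sum_i|Q_i(x_i)|^{-1/2}.
\]

For complex $z,z'$, we have $|z+z'e^{\ii t}|\ge\max(|z|,|z'|)\,|\sin(t-t_0)|$ for some $t_0$. The mean of $|\sin t|^{-1/2}$ over a period is at most $2$. For $x$ uniform on $[-\pi,\pi]$, it follows that
\[
 \E|z+z'e^{\ii cx}|^{-1/2}\le(2/c)\max(|z|,|z'|)^{-1/2}.
\]
Apply this to one coordinate at a time, always keeping the part of $Q_i$ that contains the coefficient of modulus one. This gives $\E|Q_i(x_i)|^{-1/2}\le(2/c)^m$, and hence $\E\lambda_{\min}(K')^{-1/4}\le(8/c)^m$.

Finally, $K$ is the entrywise product of $K'$ and a positive semidefinite matrix with unit diagonal. The Schur product theorem, applied to $K'-\lambda_{\min}(K')I$, gives $\lambda_{\min}(K)\ge\lambda_{\min}(K')$. The same holds for each of $4p$ disjoint blocks of $m$ qubits, and these blocks are independent. Multiplying the $4p$ bounds gives $\E\lambda_{\min}(K)^{-p}\le(8/c)^{4pm}$.
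\end{proof}

\section{Derivation of the Generalization Error}\label{app:error}

We work under the assumptions of Theorem~\ref{thm:main}. Fix a small $\delta>0$ and take $n$ large, so that in particular $c$ and $(P-1)^{-1/2}$ are at most $\delta$. The constants $C$ and those in $O(\cdot)$ depend only on $a$, $\lambda$ and $D$.

The operators $A=\kappa(\kappa+PT)^{-1}$ and $L=I-A$ are positive contractions on both $L_2$ and $\cH$. With $v=A\bar f$, Eq.~\ref{eq:replica} reads
\begin{equation}\label{eq:AL}
 TA=\frac\kappa PL,\qquad \kappa=\lambda+\Tr(TA),\qquad \kappa\gamma=\Tr(TAL),\qquad \Erep+\sigma^2=\frac{\|v\|^2+\sigma^2}{1-\gamma}.
\end{equation}

We use the following standard fact. If $F$ is a $\Lambda$-Lipschitz function of a uniform point of $[-\pi,\pi]^m$, for any $m$, then
\begin{equation}\label{eq:conc}
 \Var F\le2\pi\Lambda^2,\qquad \Pr(|F-\E F|>t)\le2e^{-t^2/(4\pi\Lambda^2)}.
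\end{equation}
For a standard Gaussian vector, the bounds are $\Lambda^2$ and $2e^{-t^2/(2\Lambda^2)}$ \citep[Theorems 3.20 and 5.6]{blm}. They transfer to the cube through the coordinatewise map $z\mapsto2\pi\Phi(z)-\pi$, which is $\sqrt{2\pi}$-Lipschitz. Here $\Phi$ is the normal distribution function.

\subsection{Leaving out one sample}

Write $\psi_i=\psi(x_i)$, and let $\Psi:\mathbb R^P\to\cH$ send $e_i$ to $\psi_i$. Then $K=\Psi^*\Psi$ and $f^*=\Psi Gy$. Put $B=I-\Psi G\Psi^*$. The operator $I-B$ is a positive contraction of rank at most $P$, and $\Psi^*B\Psi=\lambda KG\preceq\lambda I$.

Let $G_i$, $B_i$ and $f_i$ be the versions of $G$, $B$ and $f^*$ with sample $i$ removed, where $G_i$ is padded with zeros. Define
\[
 h_i=B_i\psi_i,\qquad s_i=\lambda+h_i(x_i),\qquad \xi_i=y_i-f_i(x_i).
\]
Block inversion gives $G=G_i+u_iu_i^\top/s_i$ with $u_i=e_i-G_i\Psi^*\psi_i$. Since $\Psi u_i=h_i$, $u_i^\top y=\xi_i$ and $Ge_i=u_i/s_i$, we obtain
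\begin{align}
 B&=B_i-\frac{h_i\otimes h_i}{s_i}, & I-B&=\sum_i\frac{h_i\otimes\psi_i}{s_i},\label{eq:looB}\\
 f^*&=f_i+\frac{\xi_i}{s_i}h_i, & f^*&=\sum_i\frac{\xi_i}{s_i}\psi_i.\label{eq:loof}
\end{align}

We next check that our denominators are bounded below. Suppose that $0\preceq M\preceq I$ and $\Tr M\le P$, and let $H\succeq0$. Expanding in an eigenbasis of $H$ shows that $\Tr(H(I-M))$ is at least the sum of all but the $P$ largest eigenvalues of $H$. This applies to $M=I-B$ and $M=I-B_i$, and also to $M=L$, since $\Tr L=P(1-\lambda/\kappa)$. In particular $\tau\le\kappa\le1+\lambda$. For $m>P$ we have $\eta_m\le1/P$, so the corresponding eigenvalue of $A$ is at least $\kappa/(\kappa+1)\ge\tau/2$. Therefore
\begin{equation}\label{eq:nondeg}
 \Tr(TB_i)\ge\tau,\qquad \Tr(TB)\ge\tau,\qquad \Tr(TAB)\ge\tau^2/2,\qquad \kappa(1-\gamma)=\lambda+\Tr(TA^2)\ge\tau^3/4 .
\end{equation}
By Eq.~\ref{eq:tail}, all of these are bounded away from zero, and so is $1-\gamma$.

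\subsection{The constants $\kappa$ and $\gamma$}

\begin{lemma}\label{lem:constants}
There is an event $\Omega$, invariant under permutations of the samples, with $\Pr(\Omega^c)\le8Pe^{-\delta^2/(16\pi c^2)}$, on which for every $i$
\[
 \|h_i\|=O(\delta),\qquad s_i=\kappa+O(\delta),\qquad (Lh_i)(x_i)=\kappa\gamma+O(\delta).
\]
\end{lemma}

\begin{proof}
Let $\mu=\E\psi(x)$, and let $\mu_i$ be the average of the $\psi_{i'}$ with $i'\ne i$. Define $\Omega$ by requiring, for all $i$ and for $j=0,1,2$,
\[
 \bigl|(L^jh_i)(x_i)-\Tr(TL^jB_i)\bigr|\le\delta,\qquad \|\mu-\mu_i\|_\cH\le2\delta .
\]
Given the other samples, $(L^jh_i)(x_i)=\langle\psi_i,L^jB_i\psi_i\rangle_\cH$ is a $2c$-Lipschitz function of $x_i$ with mean $\Tr(TL^jB_i)$. The norm $\|\mu-\mu_i\|_\cH$ is a $c$-Lipschitz function of the data with mean at most $(P-1)^{-1/2}$. The probability bound follows from Eq.~\ref{eq:conc}.

For a fixed training set, the function $h_i$ has mean $\langle\psi_i,B_i\mu\rangle_\cH$ and Lipschitz constant at most $c\|h_i\|_\cH$. The variance bound in Eq.~\ref{eq:conc}, and the inequality $\Psi^*B\Psi\preceq\lambda I$ for the reduced training set, give
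\begin{equation}\label{eq:h}
 \|h_i\|^2\le\|B_i^{1/2}\psi_i\|_\cH^2\bigl(\|B_i^{1/2}\mu\|_\cH^2+2\pi c^2\bigr),\qquad
 \|B_i^{1/2}\mu\|_\cH\le\|\mu-\mu_i\|_\cH+\sqrt{\frac{\lambda}{P-1}} .
\end{equation}
From now on we work on $\Omega$. There Eq.~\ref{eq:h} gives $\|h_i\|=O(\delta)$, and Eq.~\ref{eq:nondeg} gives $s_i\ge\tau-\delta\ge\tau/2$.

Put $t_j=\Tr(TL^jB)\in[0,1]$ and $s=\lambda+t_0$. The first identity in Eq.~\ref{eq:looB} shows that $\Tr(TL^jB_i)-t_j=\langle h_i,L^jh_i\rangle/s_i=O(\delta^2)$. Hence
\[
 (L^jh_i)(x_i)=t_j+O(\delta),\qquad s_i=s+O(\delta).
\]
For $j=0,1$, multiply the second identity in Eq.~\ref{eq:looB} by $TAL^j=\kappa L^{j+1}/P$ and take the trace:
\[
 \Tr(TAL^j)-(t_j-t_{j+1})=\frac\kappa P\sum_i\frac{(L^{j+1}h_i)(x_i)}{s_i}=\frac{\kappa\,t_{j+1}}s+O(\delta).
\]
Equivalently,
\[
 \Tr(TAL^j)-t_j=(\kappa-s)\,t_{j+1}/s+O(\delta).
\]
For $j=0$ the left side is $\kappa-s$, so $(\kappa-s)(s-t_1)=O(\delta)$. Since $s-t_1=\lambda+\Tr(TAB)$ is bounded below, $s=\kappa+O(\delta)$. The case $j=1$ now gives $t_1=\kappa\gamma+O(\delta)$.
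\end{proof}

\subsection{One identity for the error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $r=\bar f-f^*$, $r_i=\bar f-f_i$, $g=r+v$ and $g_i=r_i+v$, and write
\[
 R=\E\xi_1^2=\E\|r_1\|^2+\sigma^2,\qquad S=\|v\|^2+\sigma^2 .
\]
These quantities and $E_g$ are finite, by the crude bound in Eq.~\ref{eq:crude} below.

We compute $\langle g,Af^*\rangle$ in two ways. On one hand, $Af^*=v-Ar$. On the other hand, $\langle Ag,\psi_i\rangle=(TAg)(x_i)=\kappa(Lg)(x_i)/P$. Expanding $f^*$ by Eq.~\ref{eq:loof} and substituting $g=g_i-\xi_ih_i/s_i$ gives the exact identity
\begin{equation}\label{eq:identity}
 \langle g,v-Ar\rangle=\frac1P\sum_i\Bigl[\frac\kappa{s_i}\,\xi_i\,(Lg_i)(x_i)-\frac{\kappa\,(Lh_i)(x_i)}{s_i^2}\,\xi_i^2\Bigr].
\end{equation}
On $\Omega$, Lemma~\ref{lem:constants} shows that the two coefficients are $1+O(\delta)$ and $\gamma+O(\delta)$, and that $\|r-r_i\|=O(\delta)|\xi_i|$. Define
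\begin{align*}
 Z_i&=\langle g_i,v-Ar_i\rangle-\xi_i\,(Lg_i)(x_i)+\gamma\xi_i^2,\\
 W_i&=\xi_i^2+(Lg_i)(x_i)^2+\|r_i\|^2+\|r\|^2+\|v\|^2 .
\end{align*}
Then Eq.~\ref{eq:identity} says that $\sum_iZ_i=O(\delta)\sum_iW_i$ on $\Omega$. Also, $\|r\|^2-\|r_1\|^2=O(\delta)W_1$ on $\Omega$. Off $\Omega$, both statements hold trivially with $O(1)$ in place of $O(\delta)$. By exchangeability,
\begin{equation}\label{eq:two}
 |\E Z_1|+|E_g+\sigma^2-R|\le C\delta\,\E W_1+C\,\E[W_1\one_{\Omega^c}].
\end{equation}

The mean of $Z_1$ can be computed exactly. The pair $(x_1,y_1)$ is independent of $f_1$, so $\E[\xi_1(Lg_1)(x_1)]=\E\langle g_1,Lr_1\rangle$. Since $A+L=I$,
\begin{equation}\label{eq:mean}
 \E Z_1=\E\langle v+r_1,\,v-r_1\rangle+\gamma R=S-(1-\gamma)R .
\end{equation}
The same independence gives $\E(Lg_1)(x_1)^2\le\E\|g_1\|^2$, and so $\E W_1=O(R+E_g+S)$.

It remains to bound the contribution of $\Omega^c$. Both $f^*$ and $f_1$ have supremum norm at most $(y^\top Gy)^{1/2}$, because $\sup|u|\le\|u\|_\cH$ and $G_1\preceq G$. Moreover $\sup|Lu|\le P\|u\|/\kappa$, because $|k|\le1$. Thus
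\begin{equation}\label{eq:crude}
 W_1\le CP^2\bigl(\|\bar f\|^2+|y|^2(1+\|G\|_{\rm op})\bigr).
\end{equation}
Choose an integer $p$ with $2/q+2/p\le1$. H\"older's inequality, Eq.~\ref{eq:target} and Lemma~\ref{lem:inverse} give
\[
 \E[W_1\one_{\Omega^c}]\le e^{o(n)}\Pr(\Omega^c)^{1/p}\,(\|\bar f\|^2+\sigma^2).
\]
For fixed $\delta$, the probability is exponentially small in $n$, while $\|\bar f\|\le(1+P/\kappa)\|v\|$. The right side is therefore at most $\delta S$ for large $n$.

Eqs.~\ref{eq:two} and~\ref{eq:mean} now read
\[
 |S-(1-\gamma)R|+|E_g+\sigma^2-R|\le C\delta\,(R+E_g+S).
\]
Since $1-\gamma$ is bounded below, for small $\delta$ this forces $R+E_g=O(S)$. It then gives $E_g+\sigma^2=(1+O(\delta))\,S/(1-\gamma)$. As $\delta$ was arbitrary, Eq.~\ref{eq:AL} completes the proof.
\end{proof}

\subsection{Learning stages}

\begin{proof}[Proof of Corollary~\ref{cor:stage}]
Theorem~\ref{thm:main} applies with $D=l+1$, and $\kappa$ stays in a compact subset of $(0,\infty)$. By Eq.~\ref{eq:levels}, $P\eta_m\to\infty$ on the levels below $l$, and $P\eta_{l,j}\to5^{-j}\alpha\bar\eta_l$. Above level $l$ we have $P\eta_m\le P\beta_1^{l+1}\to0$, since $\beta_2\le\beta_1^2$ for large $n$.

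Consider the sums defining $\kappa$ and $\gamma$. The levels below $l$ contain $o(P)$ modes and contribute $o(1)$ to both. So do the types $(l,j)$ with $j\ge1$, whose mass vanishes. The levels above $l$ contribute $o(1)$ to $\gamma$. To $\kappa$ they contribute their total mass, up to $o(1)$, and that mass tends to $1-\sum_{d\le l}\bar\eta_d=\sum_{d>l}\bar\eta_d$.

Every limit point of $\kappa$ thus solves Eq.~\ref{eq:limit}, whose positive solution is unique. Hence $\kappa\to\kappa_*$ and $\gamma\to\gamma_*$. Inserting the same limits in $\Erep$ gives Eq.~\ref{eq:stage}.
\end{proof}

\section{A Condition on the Target Is Necessary}\label{app:targets}

This appendix is not needed for the proofs above. We show that Theorem~\ref{thm:main} fails for some targets with $\sup|\bar f|\le e^{O(n)}\|\bar f\|$.

Take $\lambda=1$, $\sigma=0$ and $P=n$. For a small fixed $\theta>0$, let $U=[-\theta,\theta]^n$, which has probability $p_U=(\theta/\pi)^n$, and let $\bar f=p_U^{-1/2}\one_U$. Then $\|\bar f\|=1$ and $\|L\bar f\|\le P\sqrt{p_U}/\kappa\to0$. Hence $\Erep\to1/(1-\gamma_*)>1$, where $\gamma_*$ is given by Eq.~\ref{eq:limit} with $l=\alpha=1$ and does not depend on $\theta$.

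On the other hand,
\[
 \langle\psi(0),\mu\rangle_\cH=\Bigl(\frac{1+\E\cos cx}2\Bigr)^n\to e^{-b/2},\qquad
 \|\mu\|_\cH^2=\Bigl(\frac{1+(\E\cos cx)^2}2\Bigr)^n\to e^{-b}.
\]
So $\|\psi(0)-e^{b/2}\mu\|_\cH\to0$, and Eq.~\ref{eq:lip} gives $\|\psi(x)-e^{b/2}\mu\|_\cH\le a\theta+o(1)$ on $U$. Put $X=\|\mu-\mu_1\|_\cH+(n-1)^{-1/2}$. It is independent of $x_1$, and $\E X^4=O(n^{-2})$ because $\mu_1$ is an average of independent unit vectors. For $x_1\in U$, Eq.~\ref{eq:h} gives
\[
 \E\bigl[\|h_1\|^2\mid x_1\bigr]\le\E\bigl[(a\theta+o(1)+e^{b/2}X)^2(X^2+2\pi c^2)\bigr]\le\frac{C\theta^2+o(1)}n .
\]

If no sample lies in $U$, then $f^*=0$. If only $x_i$ does, then $f^*=y_ih_i/s_i$ with $s_i\ge1$, so these training sets contribute at most $C\theta^2+o(1)$ to $\E\|f^*\|^2$. Those with two or more samples in $U$ contribute at most $P^2p_U=o(1)$, since $\|f^*\|^2\le|y|^2$. Therefore $\limsup E_g\le(1+\sqrt C\,\theta)^2$, which is smaller than $1/(1-\gamma_*)$ when $\theta$ is small.

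\end{document}
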